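# Strong NP-Hardness of Route and Customer Assignment in Inventory Routing with Identical Customers

Claude

*Autonomous unpublished manuscript*

We study the two mixed-integer programs, route assignment and customer assignment, with which Archetti, Bertazzi, Hertz, and Speranza (2012) improve a solution of a single-vehicle inventory routing problem. They proved both programs weakly NP-hard under the order-up-to-level and the maximum-level policies. We consider identical customers with constant demand, tanks that hold $g$ periods of demand, and a vehicle that carries $\alpha$ times the total demand of one period. The integer $g$ and the rational $\alpha$ are fixed, and the horizon is part of the input. Under both policies, customer assignment is strongly NP-hard if $1<\alpha<g$, and route assignment is strongly NP-hard if $\alpha\ge1$ and $g\ge2$. This holds even with rounded Euclidean distances and an incumbent made of shortest tours. All other cases are polynomial, except possibly customer assignment with $\alpha=1$ and $g\ge2$, which we leave open. The hard cases include the benchmark values $g\in\{2,3\}$ and $\alpha=3/2$.

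*Key words:* inventory routing problem; computational complexity; strong NP-hardness; integer programming

## 1. Introduction

In an inventory routing problem (IRP), a supplier decides when to serve each customer, how much to deliver, and which routes to use. Heuristics for IRPs often keep most of the routing fixed and reoptimize the other decisions with a mixed-integer program (MIP). Archetti et al. (2012) use two such MIPs, each under the order-up-to-level (OU) and the maximum-level (ML) policy, and prove that the four resulting problems are NP-hard. Their reductions have two periods and encode a knapsack or partition instance in the demands. They give only weak NP-hardness, and they say nothing about instances with small demands, such as the benchmark instances of Archetti et al. (2007).

Hardness results are available for several related models. Capacitated lot sizing is NP-hard (Bitran and Yanasse 1982), and strongly so with several items (Chen and Thizy 1990, Levi et al. 2008). With shared storage, strong hardness persists when costs and capacities are stationary and identical across items (Akbalik et al. 2015). Chen et al. (2025) give inapproximability results for fixed-charge transportation. Baller et al. (2020) study IRPs in which routing is easy, and trace their difficulty to sources such as nonuniform service times and pinwheel scheduling. To our knowledge, none of this work settles the four problems when all customers have the same constant demand and the same tank.

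In this paper, we show that the problems are strongly NP-hard even then, and we locate the boundary with the polynomial cases. Let each tank hold $g$ periods of demand, and let the vehicle carry $\alpha$ times the total demand of one period. For fixed $g$ and $\alpha$ and an unrestricted horizon, we obtain the following classification under both policies.

| Parameters | Customer assignment | Route assignment |
|---|---|---|
| $g=1$ or $\alpha<1$ | polynomial | polynomial |
| $g\ge2$, $\alpha=1$ | open | strongly NP-hard |
| $g\ge2$, $1<\alpha<g$ | strongly NP-hard | strongly NP-hard |
| $g\ge2$, $\alpha\ge g$ | polynomial | strongly NP-hard |

The savings in our reductions are computed from points in the plane and shortest tours through them. The third row includes the parameter values of the benchmark instances.

The problems are defined in §2. In §3 we prove the hardness results and then treat the polynomial cases. Conclusions follow in §4.

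## 2. Problem Description

### 2.1. The Two MIPs

A supplier $0$ serves customers $1,\dots,n$ in periods $1,\dots,H$ with one vehicle of capacity $C$. In period $t$ the supplier produces $r_{0t}$, and customer $i$, whose tank has capacity $U_i$, receives $x_{it}$ and consumes $r_{it}$. Starting from $B_1=B_0$ and $I_{i1}=I_{i0}$, a delivery plan must satisfy

$$B_{t+1}=B_t+r_{0t}-\sum_i x_{it},\qquad \sum_i x_{it}\le\min\{B_t,C\},$$

$$I_{i,t+1}=I_{it}+x_{it}-r_{it}\ge0,\qquad 0\le x_{it}\le U_i-I_{it}.$$

The ML policy imposes nothing further. The OU policy requires $x_{it}\in\{0,U_i-I_{it}\}$. The holding cost is $\sum_{t=1}^{H+1}(h_0B_t+\sum_i h_iI_{it})$, and the distance between $i$ and $j$ is $c_{ij}$.

Both MIPs take a feasible solution, the *incumbent*, as part of their input. If a route visits $i$ between $j$ and $j'$, the *saving* of $i$ on that route is $c_{ji}+c_{ij'}-c_{jj'}$.

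In the *customer assignment problem*, the routes keep their periods and customers may be removed or inserted. The *charge* $f_{it}$ is the saving of $i$ on the route of period $t$ if that route visits $i$, and its cheapest insertion cost otherwise. We choose a set of visits for each customer and a plan that delivers only at these visits. The objective is the holding cost plus the charges of the chosen visits.

In the *route assignment problem*, routes are assigned to distinct periods, possibly leaving some unassigned. Customers may be removed from assigned routes, but not inserted. A delivery requires the customer to remain on the route of that period. The charge of a customer on a route is its saving. The objective is the holding cost plus the charges of all customer–route pairs that are not removed.

These objectives differ from (20) and (1) in Archetti et al. (2012) by a constant, the sum of all savings in the incumbent.

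### 2.2. Identical Customers

Fix an integer $g\ge1$ and a rational $\alpha>0$. The class $\mathcal I(g,\alpha)$ consists of the instances with

$$r_{it}=r,\quad U_i=gr,\quad I_{i0}=(g-1)r,\quad h_i=h_0,$$
$$r_{0t}=nr,\quad B_0=gnr,\quad C=\alpha nr.$$

For $r=10$, $h_0=0.03$, $g\in\{2,3\}$, and $\alpha=3/2$, these data follow the generation rules of the benchmark instances.

We scale quantities so that $r=1$. The total stock in the system is always $(2g-1)n$, so the holding cost is constant and we omit it. Since $I_{i,t+1}\le g-1$, we have $B_t-\sum_i x_{it}=B_{t+1}-n\ge(g-1)n$, so the supplier never runs short. Only the vehicle capacity links the deliveries of different customers.

The *gaps* of a set $V$ of periods are the differences between consecutive elements of $V\cup\{0,H+1\}$.

**Lemma 1.** *Let $V$ be the set of periods in which customer $i$ receives a positive quantity in a feasible plan. Then all gaps of $V$ are at most $g$. If $t\in V$ is preceded by a gap $\ell$ and followed by a gap $\ell'$, then*
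$$x_{it}\ge \ell+\ell'-g,$$
*and $x_{it}=\ell$ under the OU policy. Conversely, if all gaps of a set $V$ are at most $g$, then delivering the preceding gap at each $t\in V$ satisfies the customer's constraints under both policies.*

**Proof.** The initial stock is that left by filling the tank in period $0$. After a gap $\ell$, the stock is at most $g-\ell$, with equality if the preceding delivery filled the tank. To last through a gap $\ell'$, the stock after delivery must be at least $\ell'$. All claims follow. □

We call the quantities in the last sentence of the lemma the *OU quantities* of $V$.

## 3. Complexity Results

An instance is called *Euclidean* if the supplier and the customers lie at integer points of the plane, not necessarily distinct, and $c_{ij}$ is the Euclidean distance rounded down. This is the distance used in the benchmark. An incumbent is called *daily* if, in every period, it delivers one unit to every customer along a shortest tour. A daily incumbent is feasible under both policies whenever $\alpha\ge1$.

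### 3.1. Prescribing the Charges

A point set may have many shortest tours, and the saving of a customer depends on which is used. We use this freedom to prescribe charges. The tours are shown to be shortest by the usual argument for grid graphs (see Itai et al. 1982).

For an integer $D\ge4$, put
$$a=2D-\Big\lfloor\sqrt{(D+1)^2+D^2}\Big\rfloor,\qquad b=2D-\Big\lfloor\sqrt{(D-1)^2+D^2}\Big\rfloor,\qquad \delta=b-a.$$
The two roots are the norms of $(D+1,D)$ and $(D-1,D)$. They differ by at most $2$, and each is at most $\sqrt2D+1\le2D$. Since their squares differ by $4D$, they differ by at least $1$. Hence
$$a\ge D/2-1,\qquad \delta\in\{1,2\}.\tag{1}$$

**Lemma 2.** *Let $N\ge1$ sequences in $\{0,a,b\}^H$ and integers $n_1\ge0$ and $n_0\ge80N$ be given. One can construct locations for a Euclidean instance with $n=N+n_1+n_0$ customers, and $H$ shortest tours, such that*

- *$N$ programmed customers have the given sequences of savings;*
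- *$n_1$ ballast customers each have a constant saving, equal to $a$ or $b$;*
- *$n_0$ free customers always have saving $0$.*

*The running time and the coordinates are polynomial in $n$, $H$, and $D$.*

**Proof.** Place the lattice point $(u,v)\in\mathbb Z^2$ at $(Du+(v\bmod2),\,Dv)$. Distinct lattice points are then at rounded distance at least $D$, and lattice neighbors are at rounded distance exactly $D$.

For $k=0,\dots,2N-1$, let $Q_k=\{2k,2k+1,2k+2\}^2$. This block has two Hamiltonian paths from $(2k,2k)$ to $(2k+2,2k+2)$ that we will use. The row-by-row path starts and ends with a horizontal step. The column-by-column path starts and ends with a vertical step. Any choice of paths in the blocks gives a path from $(0,0)$ to $(4N,4N)$.

Let $S=\lceil n_1/4\rceil+1$. We close this path to a cycle as follows:

1. Repeat the steps right, up $S$ times.
2. Take four steps right.
3. Repeat the steps down, left $4N+S+1$ times, arriving at $(3,-1)$.
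4. Take three steps left and one step up.

The blocks and the first staircase satisfy $|u-v|\le2$, whereas the second staircase satisfies $u-v\in\{4,5\}$. The remaining new points lie to the right of the first staircase in row $4N+S$, or in row $-1$. Thus the cycle is simple. It has $24N+4S+10\le24N+n_1+17$ points, whatever paths are chosen in the blocks.

Put the supplier at $(0,0)$. Put the programmed customers alone at the points $(4j+2,4j+2)$, $j=0,\dots,N-1$. The two staircases have $4S+8N\ge n_1$ interior points; put the ballast customers alone at $n_1$ of them. At most $23N+17\le40N$ points remain. Distribute the free customers among them, with at least two at each point.

Each route follows such a cycle and visits the customers at a common point consecutively. Its length is $D$ times the number of points. Every tour has at least that many legs between distinct points, so the route is a shortest tour.

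A free customer has a tour neighbor at its own location, so its saving is $0$. At a ballast customer the route always makes the same turn, so the saving is constantly $a$ or constantly $b$. Finally, the programmed customer at $(4j+2,4j+2)$ lies in an even row, between $Q_{2j}$ and $Q_{2j+1}$. Its saving is

- $0$ if both blocks are traversed by rows;
- $a$ if the first is traversed by rows and the second by columns;
- $b$ if the first is traversed by columns and the second by rows.

Different programmed customers use different blocks, so these choices can be made independently in every period. □

### 3.2. The Customer Assignment Problem

For fixed $g\ge2$, we use the following *list packing problem*. There are $p$ bins and $g^2p$ items. Each item has weight $0$, $1$, or $g$ and a list of admissible bins. The total weight is $g(g-1)p$. The question is whether the items can be assigned to admissible bins so that every bin receives exactly $g^2$ items and weight at least $g(g-1)$.

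**Lemma 3.** *The list packing problem is NP-hard for every fixed $g\ge2$.*

**Proof.** We adapt the reduction of Lenstra et al. (1990) from three-dimensional matching. In that NP-complete problem (see Garey and Johnson 1979), we are given disjoint sets $X,Y,Z$ of size $q$ and $p$ triples in $X\times Y\times Z$, and we seek $q$ disjoint triples. We may assume that every element is in some triple, so $q\le p$.

Make each triple a bin, with $g-2$ private items of weight $g$ that are admissible only there. An element of $X$ lying in $k$ triples gives $k-1$ items of weight $g$. An element of $Y$ gives one item of weight $1$, and an element of $Z$ gives $g-1$ items of weight $1$. The items of an element are admissible in the triples containing it. So far there are $(g-1)(p+q)\le g^2p$ items, of total weight $g(g-1)p$. Complete the instance with items of weight $0$ that are admissible everywhere.

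In a packing, every bin has weight exactly $g(g-1)$. Besides its private items, it therefore receives either one item of an element of $X$, or all $g$ items of its elements of $Y$ and $Z$. Each element of $X$ lies in exactly one bin of the second kind, and no two such bins share an element of $Y$ or $Z$. These bins form a matching of size $q$.

Conversely, a matching gives such an assignment of the items of positive weight, with at most $2g-2\le g^2$ of them in each bin. The items of weight $0$ fill the remaining places. □

In the next reduction, each item becomes a customer that can afford exactly one gap of length $g-1$ among its gaps of length $g$. The position of this short gap selects a bin.

**Theorem 1.** *Let $1<\alpha<g$. The OU-customer assignment and ML-customer assignment problems are strongly NP-hard on $\mathcal I(g,\alpha)$, even for Euclidean instances with a daily incumbent.*

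**Proof.** Given a list packing instance, put
$$\kappa=g^2,\quad m=5p+1,\quad H=mg-1,\quad N=2\kappa p,\quad D=24\kappa p^2+4.$$
By (1), $a>12\kappa p^2$. Let $(\eta,d)=(0,g-1)$ for the OU policy and $(\eta,d)=(1,g)$ for the ML policy. In both cases,
$$d(g-\eta)=g(g-1).\tag{2}$$

Let $n$ be the smallest multiple of $g$ times the denominator of $\alpha$ such that
$$(1-\alpha/g)n\ge81N,\qquad(\alpha-1)n\ge g(N+1),\qquad \alpha n/g\ge N.$$
Since $1<\alpha<g$, it exists and is $O(p)$. Set $n_1=\alpha n/g-\kappa p$ and $n_0=n-N-n_1$. Then
$$C=g(n_1+\kappa p),\qquad 80N\le n_0\le(1-1/g)n.\tag{3}$$
We apply Lemma 2 with $\kappa p$ *item customers* and $\kappa p$ *regulators* as the programmed customers, and use the resulting daily incumbent. Their charges are defined next.

*Item customers.* Call $\tau\in\{1,\dots,m\}$ *admissible* for item $i$ if, for some bin $j$ on its list, $\tau$ equals $5j-3$, $5j-2$, or $5j-1$ according as its weight is $0$, $1$, or $g$. Define
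$$\varphi_i(\tau)=\lceil\tau/5\rceil+\begin{cases}0&\text{if $\tau$ is admissible for $i$,}\\1&\text{otherwise.}\end{cases}$$
Neither $5j$ nor $5j+1$ is ever admissible, so consecutive values of $\varphi_i$ differ by at most $1$. For $k=1,\dots,m-1$, we can therefore choose $f_{i,kg},f_{i,kg+1}\in\{a,b\}$ with
$$f_{i,kg+1}-f_{i,kg}=\delta\big(\varphi_i(k+1)-\varphi_i(k)\big).$$
Set $f_{i1}=0$, and let all other charges of $i$ be $b$. Consider the schedules
$$V_\tau=\{kg+1:1\le k<\tau\}\cup\{kg:\tau\le k\le m-1\},\qquad \tau=1,\dots,m.$$
Passing from $V_\tau$ to $V_{\tau+1}$ replaces period $\tau g$ by $\tau g+1$. Hence the charges on $V_\tau$ sum to $\gamma_i+\delta\varphi_i(\tau)$, for a constant $\gamma_i\le(m-1)b$.

*Regulators.* A regulator with *exit* $e$ has charge $0$ in the periods
$$\{kg:1\le k\le e\}\cup\{kg-1:e<k\le m\},$$
and charge $b$ in all others. For each bin $j$, there are $\kappa-d$ regulators with exit $5j-4$ and $d$ regulators with exit $5j-2$. Let $G_k$ count the regulators with exit less than $k$, and let $F_k$ count those with exit $k$. Their values are as follows.

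| $k$ | $5j-4$ | $5j-3$ | $5j-2$ | $5j-1$ | $5j$ |
|---|---|---|---|---|---|
| $G_k$ | $\kappa(j-1)$ | $\kappa j-d$ | $\kappa j-d$ | $\kappa j$ | $\kappa j$ |
| $F_k$ | $\kappa-d$ | $0$ | $d$ | $0$ | $0$ |

Let $K_B$ be $m-1$ times the sum of the constant charges of the ballast customers, and put
$$\Phi=\kappa p(p+1)/2,\qquad K=K_B+\sum_i\gamma_i+\delta\Phi,$$
where the sum is over the items. All numbers are polynomially bounded in $p$. We show that a solution of value at most $K$ exists if and only if a packing exists.

*From a solution to a packing.* Take a solution of value at most $K$. By Lemma 1, every ballast or item customer has at least $m-1$ deliveries in periods $2,\dots,H$. These cost at least $K_0=K_B+\kappa p(m-1)a$. On the other hand,
$$K-K_0\le\delta\big(\kappa p(m-1)+\Phi\big)\le12\kappa p^2<a.$$
Thus no further delivery with a positive charge is possible. This has three consequences.

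First, a ballast customer is served exactly in periods $g,2g,\dots,(m-1)g$. By Lemma 1, it receives $g$ each time.

Second, a regulator is served only in its periods of charge $0$. If its exit is $e$, it must be served in periods $g,\dots,eg$, and the gap after $eg$ is at least $g-1$. By Lemma 1, it receives $g$ in period $kg$ for $k<e$, and at least $g-\eta$ in period $eg$.

Third, let $t_1<\dots<t_{m-1}$ be the delivery periods of item customer $i$ after period $1$. Since the gaps are at most $g$, the sequence $t_k-kg$ is nonincreasing, starts at a value at most $1$, and ends at a value at least $0$. These periods therefore form a schedule $V_{\tau_i}$. In period $kg$, the customer receives $g$ if $k>\tau_i$, and at least $g-1$ if $k=\tau_i$.

Let $A_k$ count the items with $\tau_i\le k$, and let $E_k$ count those with $\tau_i=k$. The load in period $kg$ is at least
$$gn_1+\big(g(\kappa p-G_k)-\eta F_k\big)+(gA_k-E_k).\tag{4}$$
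By (3), the vehicle capacity implies
$$gA_k-E_k\le gG_k+\eta F_k,\qquad k=1,\dots,m-1.\tag{5}$$

Let $\nu$ be the number of items for which $\tau_i$ is inadmissible. At $k=5j$, inequality (5) gives $A_{5j}\le\kappa j+E_{5j}/g$. Moreover, $\sum_jE_{5j}\le\nu$. With $A_0=0$, we obtain
$$\sum_i\varphi_i(\tau_i)=\nu+\sum_{j=0}^{p}(\kappa p-A_{5j})\ge\Phi+\Big(1-\frac1g\Big)\nu.$$
The left side is at most $\Phi$, because the solution has value at most $K$. Hence $\nu=0$, and then $A_{5j}=\kappa j$ for every $j$.

Assign item $i$ to bin $\lceil\tau_i/5\rceil$. This bin is admissible, and every bin receives $\kappa$ items. Let $\mu_j$ and $\rho_j$ be the numbers of items of weight $1$ and $g$ in bin $j$. At $k=5j-2$, inequality (5) reads
$$g(\kappa j-\rho_j)-\mu_j\le g(\kappa j-d)+\eta d.$$
By (2), this is equivalent to
$$\mu_j+g\rho_j\ge g(g-1).\tag{6}$$
The assignment is therefore a packing.

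*From a packing to a solution.* Given a packing, let $\tau_i$ be the admissible index that corresponds to the bin of item $i$. Serve the customers as follows.

- Item customer $i$ is served in the periods $\{1\}\cup V_{\tau_i}$.
- Ballast customers are served at the multiples of $g$.
- Regulators are served in all their periods of charge $0$.
- Free customers are split as evenly as possible into $g-1$ groups, one for each nonzero residue modulo $g$. Each group is served in the periods with that residue.

All gaps are at most $g$, and we use the OU quantities. Under the ML policy we make one change: a regulator with exit $e$ receives $g-1$ in period $eg$ and $g$ in period $(e+1)g-1$. This is feasible, since $g-1$ units last exactly until that next visit. Every bin has $\kappa$ items, so $\sum_i\varphi_i(\tau_i)=\Phi$ and the charges sum to $K$.

It remains to check the vehicle capacity. By (3), each group of free customers has at most $n/g+1$ members. In a period that is not a multiple of $g$, the load is thus at most $n+g+gN\le C$. In period $kg$ the load equals (4), so we must verify (5).

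- For $k\in\{5j-4,5j-1,5j\}$, it holds because $A_k=G_k$.
- For $k=5j-2$, it is (6).
- For $k=5j-3$, it reads $(g-1)E_k\le g(\kappa-d)$. This holds because $E_k\le\kappa=g^2$ and $d\le g$.

The solution is feasible and has value $K$. □

### 3.3. The Route Assignment Problem

Here the order of the routes is itself a source of difficulty, so hardness persists even when the vehicle capacity is irrelevant. We reduce from the NP-complete *Hamiltonian path problem* (see Garey and Johnson 1979), which asks whether an undirected graph has a path through all of its vertices.

**Theorem 2.** *Let $g\ge2$ and $\alpha\ge1$. The OU-route assignment and ML-route assignment problems are strongly NP-hard on $\mathcal I(g,\alpha)$, even for Euclidean instances with a daily incumbent.*

**Proof.** Take a graph with $q$ vertices, two of which we may assume to be nonadjacent. There will be $H=(g-1)q$ routes, with $g-1$ routes labeled by each vertex. A set of $g$ routes is *allowed* if its labels are exactly the two ends of an edge, and *forbidden* otherwise. Let $N$ be the number of forbidden sets, so that $1\le N\le H^g$. An ordering of the routes is *valid* if every $g$ consecutive routes form an allowed set.

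We first show that a valid ordering exists if and only if the graph has a Hamiltonian path. Given such a path, list the routes label by label along it. Any $g$ consecutive routes then carry the labels of two consecutive vertices.

Conversely, slide a window of $g$ routes along a valid ordering. Record its edge at the start and whenever the edge changes, obtaining edges $e_1,\dots,e_s$. When $e_j$ changes to $e_{j+1}$, the $g-1$ routes common to the two windows all carry the single common vertex $v_j$ of these edges. They are therefore all the routes labeled $v_j$. Different changes involve different sets of routes, so $v_1,\dots,v_{s-1}$ are distinct. Adding the other end of $e_1$ and the other end of $e_s$ gives a walk through all vertices whose interior vertices are distinct. Deleting an end vertex whenever it is repeated leaves a Hamiltonian path.

Now apply Lemma 2 with $D=4$ and $n_1=0$. For each forbidden set, use a programmed customer with saving $a$ on the routes of that set and saving $0$ on all others. Choose a polynomially bounded $n_0\ge\max\{80N,\,gNH(H+1)/2\}$ such that $\alpha n$ is an integer. We claim that the optimal value is $0$ if and only if a valid ordering exists.

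Take a solution of value $0$. Place any unassigned routes in the idle periods, without deliveries. No programmed customer receives a delivery from a route in its forbidden set. By Lemma 1, that set cannot occupy $g$ consecutive periods. The ordering is therefore valid.

Conversely, assign the routes in a valid order. Remove each programmed customer from the routes in its forbidden set and serve it in all other periods. Its gaps are at most $g$, so the programmed customers together receive at most $gN$ per period.

For each $j=0,\dots,H-1$, take $(j+1)gN$ free customers and serve them in periods $1,\dots,j$ and then in periods $j+g,j+2g,\dots$ up to $H$. Serve the remaining free customers in every period. Use OU quantities throughout.

Put $\omega(\ell)=g-1$ if $g$ divides $\ell$, and $\omega(\ell)=-1$ otherwise. Then $\omega(1)+\dots+\omega(\ell)=-(\ell\bmod g)$. In period $t$ the free customers receive
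$$n_0+gN\sum_{j=0}^{t-1}(j+1)\,\omega(t-j)=n_0-gN\sum_{\ell=1}^{t}(\ell\bmod g)\le n_0-gN.$$
The total load is at most $n_0\le C$. This solution is feasible under both policies and has value $0$. □

### 3.4. Polynomial Cases

The following statements hold for arbitrary distances and incumbents. Their proofs use standard shortest path and dynamic programming arguments.

**Theorem 3.** *Under both policies:*

*(a) For fixed $H$ and arbitrary integer data, both problems can be solved in time polynomial in the input length and $C$.*

*(b) On $\mathcal I(g,\alpha)$, both problems are polynomial if $\alpha<1$.*

*(c) On $\mathcal I(g,\alpha)$, customer assignment is polynomial if $\alpha\ge g$, and route assignment is polynomial if $g=1$.*

**Proof.** (a) OU plans are integer. Once the visits are fixed, finding a best ML plan is a minimum-cost flow problem with integer data: stock flows from the supplier through the vehicle to the customers, and forward in time along inventory arcs. We may therefore restrict attention to integer plans.

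For route assignment, enumerate the at most $(H+1)^H$ assignments of routes. Each customer has at most $(C+1)^H$ delivery vectors. For each vector we can check the customer's constraints and compute its least contribution to the objective. Process the customers one at a time, with the vector of accumulated loads in $\{0,\dots,C\}^H$ as the state. The supplier's constraints and holding cost depend only on the final state.

(b) Feasibility requires $nH\le(g-1)n+\alpha nH$, so $H\le(g-1)/(1-\alpha)$. Multiplying quantities by the denominator of $\alpha$ makes them integer, with $C=O(n)$. Part (a) applies.

(c) If $\alpha\ge g$, no load can exceed $C$. By Lemma 1, each customer independently needs a set of visits of least total charge whose gaps are at most $g$. This is a shortest path problem on the nodes $0,\dots,H+1$. If $g=1$, every customer must be served in every period. No customer can be removed from a route, and all feasible route assignments have the same value. □

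## 4. Conclusions

The four improvement problems of Archetti et al. (2012) are strongly NP-hard even for identical customers with the benchmark's tank sizes and vehicle-to-demand ratio. Unless P = NP, they therefore have no pseudo-polynomial algorithms. The Euclidean instances we construct follow the benchmark's generation rules, except that the number of customers, the horizon, and the coordinate range are allowed to grow. By Theorem 3(a), strong hardness requires a growing horizon unless P = NP. This is consistent with the ease with which the MIPs were solved for three and six periods.

Like the original theorems, our results concern the objectives of the MIPs, which estimate changes in routing cost by adding individual savings. Within the classes $\mathcal I(g,\alpha)$, the only case left unresolved is customer assignment with $\alpha=1$ and $g\ge2$.
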